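# Decentralized Imitation of a Centralized Expert from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning in a network of agents whose links are redrawn at random in every step. The expert is a centralized controller, while the learner must return a policy in which each agent sees only its own state. Behavior cloning can then lose a constant fraction of the reward, even with unlimited data. We give an algorithm that uses one logged trajectory of length $T$, is not told the rewards, dynamics or link probabilities, and runs in time linear in the number of agents. Its loss vanishes as $T\to\infty$ and $\delta\to0$, where $\delta$ measures how concentrated the links are. On a regular graph, $\delta$ is of order $1/\sqrt{\text{degree}}$. Conversely, a worst-case loss of order $\delta$ is unavoidable on every network. For independent links our loss is $O(\delta+T^{-1/2})$ when discounting outpaces the spread of information, and both terms are necessary.

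## 1 Introduction

A common way to build a decentralized controller is to run a centralized one and train each agent to imitate it from local observations. This recipe is used for power networks [7] and robot teams [10]. It is attractive because it requires neither a reward function nor exploration.

Its weakness is the *imitation gap* [23]: the expert acts on information that the students lack. Suppose that agents are rewarded for agreeing and that the expert has everyone play the majority of all states. Students that clone their own conditional action distributions agree only half of the time, although a constant policy would be perfect.

Existing theory avoids this situation by assumption. The expert is close to the student's policy class [9, 16], or the student can infer the hidden information [6, 18, 19], or a central coordinator remains at execution time [22]. None of these holds when each agent sees one coordinate of a large random state.

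Copying a single run would preserve the expert's coordination, but it creates a different problem. At a given time, the run shows each agent in only one state, which is usually not the state it will face on deployment. Pooling the agents fills in the missing states but erases the different roles that the expert assigned to them. This leaves an open question: *On which networks can local policies learn to match an arbitrary centralized expert, and how much data and computation does this take?*

**Contributions.** We answer this question for stochastic networks whose agents share their dynamics up to finitely many types. Imitation with vanishing loss is possible if and only if a network parameter $\delta$ tends to zero. In that case, one trajectory whose length is independent of the number of agents suffices (Theorems 2.2 and 2.3). The learned policy matches the expert for all reward functions simultaneously. To our knowledge, this is the first such guarantee that places no condition on the centralized expert. The running time is linear in the number of agents, although planning without a demonstration is NP-hard on the same networks (Appendix A).

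The main technical result is that one realized run of any centralized controller is nearly indistinguishable, by tests of small Rademacher complexity, from the expected behavior of some local policy (Theorem 3.1). The tests may be chosen after seeing the run. Our matching objective is not convex, but we show that a secant version of gradient descent drives it down to the optimal value of a convex upper bound, which is enough.

**Related literature.** Our random-link model is adapted from the work of Lin, Qu, Huang and Wierman [13]. They bound the influence of distant agents on a local $Q$-function by weighing the discount factor against the time that a chain of random links needs to reach an agent. This justifies state aggregation and yields an actor-critic method that approaches a stationary point. Our bound similarly weighs the discount factor against the rate at which the student's run departs from a demonstration. No graph distance is involved.

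Dobbe et al. [7] bound how accurately local policies can reproduce a centralized expert's actions. We match its performance, which remains possible when its actions are unpredictable. Ramponi et al. [17] study imitation in mean-field games, where the expert already acts on an agent's own state. Matching occupancy measures goes back to apprenticeship learning [1, 20]. There the target is the expert's expected behavior, whereas ours is one realization.

A separate literature optimizes a given reward in large populations. It includes local policies under uniform interaction [15], distributed control with convex costs [11], and graphon models [3]. These works do not learn from an expert. Our $\delta$ is an analogue of the Frobenius-norm quantity in [11].

Several proof ingredients are borrowed. Widths of gradient sets and minimax arguments appear in nonlinear large deviations [4, 8]. The martingale in Appendix C.1 is familiar from information relaxations [5]. The subsampling in Appendix C.2 follows an idea of Katz and Trevisan [12]. We also use vector contraction [14] and online gradient descent [24].

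## 2 Networked Imitation Learning

There are $n$ agents with a common finite state set $\mathcal S$ and action set $\mathcal A$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $z_i(t)=(s_i(t),a_i(t))$. The set $\mathcal S$ is partitioned into known classes called types, and each agent has a fixed type. The initial states $s_i(0)\sim\nu_i$ are independent. The law $\nu_i$ is supported on the type of $i$ and is shared by all agents of that type.

*Links.* After the actions at time $t$ are chosen, each agent $i$ draws a tuple of $k\ge1$ senders $N_i(t)\in([n]\setminus\{i\})^k$ from a law $D_i$. The draws are independent of each other and of the past. We treat two cases.

- With **independent links**, the senders are i.i.d. from row $i$ of a stochastic matrix $W$.
- With **dependent links**, $D_i$ is any law on tuples of distinct agents.

The *context* of agent $i$ is $c_i(t)=z_{N_i(t)}(t)\in\mathcal Z^k$.

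*Transitions and rewards.* The next states are drawn independently as $s_i(t+1)\sim P(\cdot\mid z_i(t),c_i(t))$. For a reward $r:\mathcal Z\times\mathcal Z^k\to[0,1]$ and a discount factor $\gamma\in(0,1)$, the value of a policy is
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\,\frac1n\sum_i r(z_i(t),c_i(t)).$$

*Policies.* The expert $\pi$ is any randomized rule that chooses the joint action from the global history. A *local policy* $\zeta$ draws $a_i(t)\sim\zeta_{i,t}(\cdot\mid s_i(t))$ independently across agents.

*Data.* The learner receives one log of the expert, consisting of $z(t)$ and all $N_i(t)$ for $t<T$, together with $s(T)$. It does not know $\nu,P,r$ or $D$. It observes no rewards and cannot interact with the system.

*Network parameters.* Write $N_{i,1},\dots,N_{i,k}$ for the senders of $i$, and put $N_{i,0}=i$. Let $L$ bound the expected out-degrees, so that $\sum_i\sum_{\alpha\ge1}\mathbb P(N_{i,\alpha}=j)\le L$ for all $j$. Then $L\ge k$, and $\Lambda:=1+L\ge2$. Set $\Gamma_{jj}=0$, and for $j\ne l$ define
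$$\Gamma_{jl}=\sum_i\ \sum_{\alpha\ne\beta\in\{0,\dots,k\}}\mathbb P(N_{i,\alpha}=j,\ N_{i,\beta}=l),\qquad \delta=\frac1n\sum_j\|\Gamma_{j\cdot}\|_2 .$$
Thus $\Gamma_{jl}$ is the rate at which $j$ and $l$ take part in the same interaction. For independent uniform links on any $\Delta$-regular graph, $2k/\sqrt\Delta\le\delta\le k(k+1)/\sqrt\Delta$.

Let $\omega=\delta$ for independent links and $\omega=\delta^{1/(k+1)}$ for dependent links. Each row of $\Gamma$ sums to at least one, so $\omega\ge n^{-1/2}$. Throughout, $C$ denotes a constant that depends only on $|\mathcal S|,|\mathcal A|,k$ and $L$.

*Background.* We write $\|\cdot\|$ for total variation, that is, half the $\ell_1$ norm. For families indexed by agents, let
$$d(q,q')=\frac1n\sum_i\|q_i-q_i'\|,\qquad \langle h,v\rangle_n=\frac1n\sum_i\langle h_i,v_i\rangle.$$
A *profile* is a tuple $q=(q_1,\dots,q_n)$ of distributions on $\mathcal Z$. We identify $z\in\mathcal Z^n$ with its profile of point masses. Define
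$$\phi_i(q)=\sum_N D_i(N)\,q_{N_1}\otimes\cdots\otimes q_{N_k},$$
so that $\phi_i(z)$ is the law of agent $i$'s context given $z$. Total variation is subadditive over products, which gives
$$d(\phi(q),\phi(q'))\le L\,d(q,q').\tag{1}$$

Given single-agent kernels $P_{i,t}$, the *occupancy polytope* $\mathcal K$ consists of the sequences of profiles $(p(t))_{t<H}$ that satisfy
$$\sum_a p_i(0)(s,a)=\nu_i(s),\qquad \sum_a p_i(t+1)(s,a)=\sum_{x\in\mathcal Z}p_i(t)(x)P_{i,t}(s\mid x).$$
These are exactly the state-action laws of local policies in the decoupled system with kernels $P_{i,t}$. The point $p$ is realized by $\zeta_{i,t}(a\mid s)\propto p_i(t)(s,a)$.

### 2.1 $\mu$-decay Around a Trajectory

Fix a trajectory $z(0),\dots,z(H-1)$. Its *frozen system* is the decoupled system in which every agent faces the context law that it faced in the trajectory:
$$P_{i,t}(\cdot\mid x)=\sum_c\phi_i(z(t))(c)\,P(\cdot\mid x,c).\tag{2}$$
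We compare a profile $q$ with $z(t)$ in two ways:
$$A_t(q)=d\big(\phi(q),\phi(z(t))\big),\qquad B_t(q)=\Big\|\frac1n\sum_i(q_i-z_i(t))\otimes\phi_i(z(t))\Big\|.$$
The first asks whether each agent's context law is reproduced. The second asks whether the population behaves in those contexts as the expert did. Neither requires $q_i$ to be close to $z_i(t)$. The *matching loss* is
$$\mathcal L(p)=\sum_{t<H}2^{-t}\big(A_t(p(t))+B_t(p(t))\big).$$

Let $\rho_t=\frac1n\sum_i z_i(t)\otimes\phi_i(z(t))$. Let $\rho_t^\zeta$ be the law of $(z_i(t),c_i(t))$ for a uniformly random agent when $\zeta$ runs in the true system. The corresponding stage rewards are $\langle\rho_t,r\rangle$ and $\langle\rho_t^\zeta,r\rangle$.

**Theorem 2.1.** *Let $\zeta$ be a local policy with occupancy $p$ in the frozen system. For every $t<H$,*
$$\|\rho_t^\zeta-\rho_t\|\le\Lambda^t\big(\mathcal L(p)+C\omega\big).$$

The proof is in Appendix B.1. A discrepancy at one agent persists there and travels along its outgoing links, so the expected number of affected agents grows by a factor of at most $\Lambda$ per step. Discounting then gives the modulus
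$$\mu(\varepsilon)=\sum_{t\ge0}\gamma^t\min\{1,\varepsilon\Lambda^t\}.$$
This has the form $\mathbb E[\gamma^X]/(1-\gamma)$ found in [13], for an arrival time with $\mathbb P(X\le t)=\min\{1,\varepsilon\Lambda^t\}$. For fixed $\gamma$, as $\varepsilon\to0$,
$$\mu(\varepsilon)=\begin{cases}O(\varepsilon)&\text{if }\gamma\Lambda<1,\\ O(\varepsilon\log(1/\varepsilon))&\text{if }\gamma\Lambda=1,\\ O\big(\varepsilon^{\log(1/\gamma)/\log\Lambda}\big)&\text{if }\gamma\Lambda>1.\end{cases}$$

### 2.2 A Trajectory Matching Algorithm

Theorem 2.1 suggests estimating the frozen system of the log and minimizing $\mathcal L$ over its occupancies. To handle the nonconvex term $A_t$, we write it through a multilinear form. For indicators $u_i:\mathcal Z^k\to\{0,1\}$, let
$$F_u(q^1,\dots,q^k)=\frac1n\sum_i\sum_N D_i(N)\,\big\langle u_i,\ q^1_{N_1}\otimes\cdots\otimes q^k_{N_k}\big\rangle .$$
Changing one argument at a time gives
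$$d(\phi(q),\phi(q'))=\max_u\sum_{\alpha=1}^kF_u(\underbrace{q,\dots,q}_{\alpha-1},\,q-q',\,q',\dots,q').\tag{3}$$
The maximum is attained when $u_i$ indicates the contexts at which $\phi_i(q)>\phi_i(q')$.

**Algorithm 1 (Trajectory Matching).**

1. Set $H=\lceil\log_2T\rceil$ and form three empirical laws.
   - $\hat D_i$ is the empirical law of $N_i(0),\dots,N_i(T-1)$.
   - $\hat\nu_i$ is the empirical law of the initial states of the agents of $i$'s type.
   - $\hat P_t(\cdot\mid x,c)$ is the empirical law of $s_i(t+1)$ over agents with $(z_i(t),c_i(t))=(x,c)$. It is an arbitrary distribution if there are none.

   A hat on any other object means that it is computed from these estimates.

2. Choose any $p^1\in\hat{\mathcal K}$. For $m=1,\dots,HT$, do the following.

   (a) For each $t<H$, put $q=p^m(t)$ and $z=z(t)$. Let $u_i$ indicate where $\hat\phi_i(q)>\hat\phi_i(z)$. Let $f$ indicate where $\sum_i(q_i-z_i)\otimes\hat\phi_i(z)>0$. Define $h^m(t)\in(\mathbb R^{\mathcal Z})^n$ by requiring, for all $v$,
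   $$\langle h^m(t),v\rangle_n=\sum_{\alpha=1}^k\hat F_u(\underbrace{q,\dots,q}_{\alpha-1},v,z,\dots,z)+\frac1n\sum_i\langle f,v_i\otimes\hat\phi_i(z)\rangle .$$

   (b) Let $p^{m+1}$ be the Euclidean projection of $\big(p^m(t)-T^{-1/2}2^{-t}h^m(t)\big)_{t<H}$ onto $\hat{\mathcal K}$.

3. Return the local policy of the iterate $p^m$, $m\le HT$, with the smallest $\hat{\mathcal L}$. Extend it arbitrarily to $t\ge H$.

The algorithm has no tuning parameters. It uses only the first $O(\log T)$ steps of the expert's behavior, and the rest of the log serves to estimate the links. The projection separates over agents. The total cost is $O(nT^2\log^2T)$ arithmetic operations plus $O(nT\log T)$ convex quadratic programs, each with $O(\log T)$ variables and constraints.

### 2.3 Guarantees

Our main result bounds the distance between the learned behavior and the demonstration. Expectations are over the log.

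**Theorem 2.2.** *Let $T\ge2$ and $\varepsilon=\omega+T^{-1/2}$. For every expert $\pi$, the output $\zeta$ of Algorithm 1 satisfies*
$$\mathbb E\|\rho_t^\zeta-\rho_t\|\le C\varepsilon\Lambda^t\qquad\text{for all }t<H.$$
*Consequently, for every reward $r$ and every discount factor $\gamma$,*
$$|\mathbb E J(\zeta)-J(\pi)|\le C\mu(\varepsilon).$$

The proof is in Appendix B.2. The next theorem, proved in Appendix B.3, shows that both sources of error are unavoidable.

**Theorem 2.3.**

*(a) On every network there is an instance with $|\mathcal S|=3$ and $|\mathcal A|=2$ in which every local policy satisfies*
$$J(\pi)-J(\zeta)\ge\frac{\delta}{13k(k+1)(1-\gamma)}.$$

*(b) For every even $n\ge4$, every $T$ and every learner that returns local policies, there is an instance with $k=1$, $L=3$, $\delta\le6/\sqrt n$, $|\mathcal S|=4$ and $|\mathcal A|=2$ in which*
$$J(\pi)-\mathbb EJ(\zeta)\ge\frac1{64(1-\gamma)\sqrt T}.$$

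*(c) There are instances with dependent links, $k=L=2$ and $\delta\to0$ in which every local policy loses $\Omega\big(\delta\sqrt{\log(1/\delta)}\big)$.*

Consider a sequence of networks with $k$ and $L$ bounded, and fix any $\gamma<1$. By Theorem 2.2 and part (a), all centralized experts can be imitated with vanishing loss if and only if $\delta\to0$. For independent links and $\gamma\Lambda<1$, the loss of Algorithm 1 is $O(\delta+T^{-1/2})$. A log of length $\delta^{-2}$ then attains the best possible worst-case order on each network, even compared with a learner that knows the model and the expert. Part (c) shows that the linear rate in $\delta$ does not extend to dependent links.

## 3 Proof Idea: Duality and Network Complexity

Theorem 2.1 is useful only if some occupancy has small matching loss. Section 3.1 gives a general result of this kind that does not mention networks. Section 3.2 verifies its hypotheses for random links.

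### 3.1 One Run Is Nearly Feasible

For a bounded set $\mathcal F\subset(\mathbb R^m)^n$ and independent uniform signs $\sigma_{il}$, define the Rademacher complexity
$$\mathfrak R(\mathcal F)=\frac1n\,\mathbb E\sup_{y\in\mathcal F}\sum_{i,l}\sigma_{il}y_{il}.$$

Let $\mathcal P$ be a fixed set of $n$-tuples of kernels from $\mathcal Z$ to $\mathcal S$. Let $\mathcal H\subset([-1,1]^{\mathcal Z})^n$ be a fixed set of tests. Consider any process of the following form. The initial states $s_i(0)\sim\nu_i$ are independent. At time $t$, the actions and a tuple $(P_{i,t})_i\in\mathcal P$ are chosen from the past. The states $s_i(t+1)\sim P_{i,t}(\cdot\mid z_i(t))$ are then drawn independently. Let $\mathcal K$ be the occupancy polytope of the realized kernels.

**Theorem 3.1.** *Let $\mathcal H_t\subset\mathcal H$ be nonempty compact convex sets, which may depend on the entire run. Then*
$$\mathbb E\,\min_{p\in\mathcal K}\sum_{t<H}2^{-t}\max_{h\in\mathcal H_t}\langle h,\,p(t)-z(t)\rangle_n\le C\big(\mathfrak R(\mathcal P)+\mathfrak R(\mathcal H)\big),$$
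*where $C$ depends only on $|\mathcal S|$ and $|\mathcal A|$.*

The proof is in Appendix C.1. By duality, a large minimum would give prices under which the run beats the optimal expected cost of $n$ separate single-agent problems. That can happen only through favorable transition noise. Although the prices are chosen in hindsight, a class of small complexity cannot align with the noise of many agents at once.

### 3.2 Complexity of Random Links

Define the seminorm
$$|v|_\square=\max_{\alpha,\,u,\,y^1,\dots,y^k\in\mathcal Z^n}\big|F_u(y^1,\dots,y^{\alpha-1},v,y^{\alpha+1},\dots,y^k)\big|.$$
By multilinearity, the maximum is unchanged if the $y^\beta$ range over all profiles. We have $|v|_\square=\max_{g\in\mathcal G}\langle g,v\rangle_n$, where $\mathcal G$ is the convex hull of the vectors $\pm g^{\alpha,u,y}$ given by
$$g_j^{\alpha,u,y}(x)=\sum_i\sum_{N:\,N_\alpha=j}D_i(N)\,u_i(y^1_{N_1},\dots,x,\dots,y^k_{N_k})\in[0,L].$$
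Here $x$ occupies position $\alpha$. Identity (3) and this range give
$$d(\phi(q),\phi(q'))\le k\,|q-q'|_\square,\qquad |q-q'|_\square\le L\,d(q,q').\tag{4}$$

**Lemma 3.2.** *Let $\Phi=\{\phi(y):y\in\mathcal Z^n\}$. Then $\mathfrak R(\Phi)+\mathfrak R(\mathcal G)\le C\omega$.*

By (4), the matching loss is at most the convex function
$$\mathcal L^+(p)=\sum_{t<H}2^{-t}\big(k\,|p(t)-z(t)|_\square+B_t(p(t))\big).$$

**Corollary 3.3.** *For the frozen system of any expert's log, $\mathbb E\min_{p\in\mathcal K}\mathcal L^+(p)\le C\omega$.*

These are proved in Appendices C.2 and C.3. The seminorm is a maximum over exponentially many tests, but Algorithm 1 never evaluates it. Each iteration needs only one test that certifies the current loss, and (3) supplies that test.

## 4 Concluding Remarks

Local policies can imitate arbitrary centralized experts exactly when interactions are spread over many partners. When they can, one logged run and a linear-time algorithm suffice.

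Two quantitative questions remain open. We have not shown that the exponent in $\mu$ is optimal when $\gamma\Lambda>1$. For dependent links, there is a gap between $\delta^{1/(k+1)}$ and our lower bounds. The result also has limits of scope. The constants grow exponentially with $k$, and links must be logged and drawn independently by different agents. Finally, the learner reproduces the run that it sees, so an unlucky run of a good expert is reproduced too.

## A Examples

### A.1 Cloning Fails

Take one uniform link per agent on the complete graph, with $n$ odd. States are fresh uniform signs at every step, and the reward is one when an agent's action equals its sender's. The expert has everyone play the majority of the states and earns one per step.

With unlimited demonstrations, cloning learns the conditional law of $a_i$ given $s_i$. Whether agents sample from this law or play its mode, their actions are independent uniform signs. They earn $1/2$ per step. Cloning from interactive expert queries has the same limit, because actions do not affect states. The loss in Theorem 2.2 tends to zero as $n,T\to\infty$.

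### A.2 Planning Is Hard

Replace each vertex of a cubic graph by $b$ copies and each edge by a complete bipartite graph. With one uniform link per agent, $\delta=2/\sqrt{3b}$. Use one state and two actions, and reward disagreement with the sender.

The stage reward is the fraction of edges cut. It is affine in each vertex's fraction of copies on a given side, so its maximum equals the maximum cut fraction of the cubic graph. Approximating this within some absolute constant is NP-hard [2]. Near-optimal planning is therefore hard for arbitrarily small fixed $\delta$, even with a known model.

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

Let $z'(t)$ be a run of $\zeta$ in the true system and $\tilde z(t)$ a run in the frozen system. After averaging over links, the true next states are conditionally independent with laws $\sum_c\phi_i(z'(t))(c)P(\cdot\mid z_i'(t),c)$.

Couple the two runs as follows. They start in the same states. Next states are coupled maximally and independently across agents. An agent takes the same action in both runs whenever its two states agree. The variables $\tilde z_i(t)$ are independent across $i$, with laws $p_i(t)$.

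Put $e_t=\mathbb E\,d(z'(t),\tilde z(t))$ and $b_t=\mathbb E\,d(\phi(z'(t)),\phi(z(t)))$. If $z_i'(t)=\tilde z_i(t)$, the two transition laws of agent $i$ differ by at most $\|\phi_i(z'(t))-\phi_i(z(t))\|$. Hence $e_0=0$ and $e_{t+1}\le e_t+b_t$.

Symmetrization gives
$$\mathbb E|\tilde z(t)-p(t)|_\square\le\frac2n\,\mathbb E\sup_{g\in\mathcal G}\sum_j\sigma_jg_j(\tilde z_j(t))\le2\,\mathfrak R(\mathcal G).$$
The second inequality holds by Jensen's inequality, since the remaining coordinates of $g$ contribute independent terms of mean zero. Now pass from $\phi(z'(t))$ to $\phi(z(t))$ through $\phi(\tilde z(t))$ and $\phi(p(t))$. By (1), (4) and Lemma 3.2,
$$b_t\le Le_t+C\omega+A_t(p(t)).$$
Induction yields
$$e_t+b_t\le\sum_{\tau\le t}\Lambda^{t-\tau}\big(A_\tau(p(\tau))+C\omega\big).$$

Finally, $\rho_t^\zeta=\mathbb E\frac1n\sum_iz_i'(t)\otimes\phi_i(z'(t))$ is within $e_t+b_t$ of $\frac1n\sum_ip_i(t)\otimes\phi_i(z(t))$. The latter is at distance $B_t(p(t))$ from $\rho_t$. The claim follows from $\Lambda^{-\tau}\le2^{-\tau}$. ∎

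### B.2 Proof of Theorem 2.2

**Step 1: Estimation errors.** Let
$$e_{\rm net}=\max_{u,\ y^1,\dots,y^k\in\mathcal Z^n}|(\hat F_u-F_u)(y^1,\dots,y^k)|.$$
Each $\hat F_u(y^1,\dots,y^k)$ is an average of $nT$ independent variables in $[0,1]$, and there are at most $C^n$ choices of $(u,y)$. The sub-Gaussian maximal inequality gives $\mathbb Ee_{\rm net}\le C/\sqrt T$. By multilinearity, $e_{\rm net}$ also bounds the difference at all profiles. In particular, for all $q$ and $p$,
$$d(\hat\phi(q),\phi(q))\le e_{\rm net},\qquad|\hat{\mathcal L}(p)-\mathcal L(p)|\le8e_{\rm net}.\tag{5}$$

Let $\mathrm{err}_t(x,c)=\|\hat P_t(\cdot\mid x,c)-P(\cdot\mid x,c)\|$, and let $M$ be the number of agents used in this estimate. Given $z(t)$ and the links at time $t$, the expected error is at most $\sqrt{|\mathcal S|/(M+1)}$. Given $z(t)$ alone, $M$ is a sum of independent Bernoulli variables and has mean $\lambda=n\rho_t(x,c)$. For $\lambda>0$,
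$$\mathbb E\frac1{M+1}=\int_0^1\mathbb E\,w^M\,dw\le\int_0^1e^{-\lambda(1-w)}\,dw\le\frac1\lambda .$$
By Jensen's inequality,
$$\mathbb E\langle\rho_t,\mathrm{err}_t\rangle\le\mathbb E\sum_{x,c}\sqrt{|\mathcal S|\rho_t(x,c)/n}\le C/\sqrt n.$$
Applying the empirical-distribution bound within each type also gives $\mathbb E\,d(\hat\nu,\nu)\le C/\sqrt n$. Since $n^{-1/2}\le\omega$, the variable
$$\xi=2d(\hat\nu,\nu)+2e_{\rm net}+\sum_{t<H}2^{-t}\langle\rho_t,\mathrm{err}_t\rangle$$
satisfies $\mathbb E\xi\le C\varepsilon$.

**Step 2: Changing the model.** Let one local policy have occupancies $p\in\mathcal K$ and $\hat p\in\hat{\mathcal K}$. Let $q$ be either of these and $q'$ the other. Kernels do not increase total variation, so
$$d(p(t+1),\hat p(t+1))\le d(p(t),\hat p(t))+\frac1n\sum_{i,x}q_i(t)(x)\,\|\hat P_{i,t}(\cdot\mid x)-P_{i,t}(\cdot\mid x)\|.$$
By (2) and (5), the last term is at most
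$$e_{\rm net}+\Big\langle\frac1n\sum_iq_i(t)\otimes\phi_i(z(t)),\ \mathrm{err}_t\Big\rangle\le e_{\rm net}+\langle\rho_t,\mathrm{err}_t\rangle+B_t(q(t)).$$
Unrolling this recursion and using $\sum_{t>\tau}2^{-t}=2^{-\tau}$ gives
$$\sum_{t<H}2^{-t}d(p(t),\hat p(t))\le\xi+\mathcal L(q).$$
By (1) and (4), both $\mathcal L$ and $\mathcal L^+$ change between $p$ and $\hat p$ by at most $kL+1$ times the left side. Since $\mathcal L\le\mathcal L^+$,
$$\mathcal L(q')\le C(\mathcal L(q)+\xi),\qquad\mathcal L^+(q')\le C(\mathcal L^+(q)+\xi).\tag{6}$$
These bounds hold for every log and every policy, including policies chosen from the log.

**Step 3: Optimization.** By Corollary 3.3 and (6), there is a point $p^*\in\hat{\mathcal K}$, depending on the log, with $\mathbb E\mathcal L^+(p^*)\le C\varepsilon$. Define the affine functions
$$\ell_m(p)=\sum_{t<H}2^{-t}\langle h^m(t),p(t)-z(t)\rangle_n.$$
The choices of $u$ and $f$, together with (3) for $\hat D$, give $\ell_m(p^m)=\hat{\mathcal L}(p^m)$.

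At $v=p^*(t)-z(t)$, each $\hat F_u$ term in $\langle h^m(t),v\rangle_n$ is at most $|v|_\square+2e_{\rm net}$. The term containing $f$ is at most $B_t(p^*(t))+2e_{\rm net}$. Hence
$$\ell_m(p^*)\le\mathcal L^+(p^*)+Ce_{\rm net}\qquad\text{for every }m.$$

The entries of $h_j^m(t)$ lie in $[0,1+\hat L_j]$, where $\hat L_j$ is the average out-degree of $j$ in the log. This variable has mean at most $L$ and variance at most $kL/T$. Thus $G=\frac1n\sum_j(1+\hat L_j)^2$ satisfies $\mathbb EG\le C$.

Use the inner product $\sum_t\langle\cdot,\cdot\rangle_n$, and let $R_m$ be the squared distance from $p^m$ to $p^*$. Then $R_1\le2H$, and the gradient of $\ell_m$ has squared norm at most $2|\mathcal Z|G$. Projection does not increase the distance to $p^*$, so
$$R_{m+1}\le R_m-\frac2{\sqrt T}\big(\ell_m(p^m)-\ell_m(p^*)\big)+\frac{2|\mathcal Z|G}T .$$
Summing over the $HT$ iterations shows that the selected iterate $\hat p$ satisfies
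$$\hat{\mathcal L}(\hat p)\le\mathcal L^+(p^*)+Ce_{\rm net}+\frac{1+|\mathcal Z|G}{\sqrt T}.$$
Therefore $\mathbb E\hat{\mathcal L}(\hat p)\le C\varepsilon$.

**Step 4: Deployment.** Let $p\in\mathcal K$ be the occupancy of the returned policy. By (5) and (6), $\mathbb E\mathcal L(p)\le C\varepsilon$. Applying Theorem 2.1 to each fixed log proves the first claim.

The expert's expected reward at time $t<H$ is $\mathbb E\langle\rho_t,r\rangle$, and the student's is $\mathbb E\langle\rho_t^\zeta,r\rangle$. They differ by at most $\min\{1,C\varepsilon\Lambda^t\}$. For $t\ge H$, the expected rewards differ by at most one, and $\varepsilon\Lambda^t\ge2^H/\sqrt T\ge1$. Summing with weights $\gamma^t$ proves the second claim. ∎

### B.3 Proof of Theorem 2.3

**(a)** Let states be fresh and uniform on $\{-1,0,1\}$ at every step, and let actions be signs. For an interaction among $(s^\alpha,a^\alpha)_{\alpha=0}^k$, set
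$$r=\frac12+\frac1{2k(k+1)}\sum_{\alpha\ne\beta}\mathbf 1\{s^\alpha=0\}\,a^\alpha s^\beta .$$
A term vanishes if its two positions hold the same agent. Averaging over agents and links therefore gives
$$\frac12+\frac1{2k(k+1)n}\sum_j\mathbf 1\{s_j=0\}\,a_jX_j,\qquad X_j=\sum_l\Gamma_{jl}s_l .$$
Under a local policy, $(s_j,a_j)$ is independent of the centered variable $X_j$, so the expected reward is $1/2$.

The expert plays $a_j=\operatorname{sign}X_j$. We have $\mathbb EX_j^2=\frac23\|\Gamma_{j\cdot}\|_2^2$ and $\mathbb EX_j^4\le3(\mathbb EX_j^2)^2$. Hölder's inequality gives
$$\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\ge\frac{\sqrt2}3\|\Gamma_{j\cdot}\|_2.$$
The expert thus gains at least $\sqrt2\,\delta/(18k(k+1))\ge\delta/(13k(k+1))$ per step.

**(b)** Half of the agents have type $b_i=1$ and half have type $b_i=-1$. The state is $(b_i,o_i)$, where $o_i$ is initially a uniform bit. States never change.

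Each agent has a hidden sign $\theta_i$. Put $\eta=1/(4\sqrt T)$. Agent $i$ selects type $\theta_i$ with probability $(1+\eta)/2$ and the other type otherwise. Its sender $j$ is a uniformly random other agent of the selected type. All link probabilities are at most $3/n$, which gives the stated bounds on $L$ and $\delta$.

The reward is $(1+o_ia_ib_j)/2$. The expert plays $\theta_i$ if $o_i=1$ and plays $1$ otherwise. This is optimal, and playing $-\theta_i$ when $o_i=1$ loses $\eta$.

Draw $\theta$ uniformly. With probability $1/2$, the log has $o_i=0$. It then depends on $\theta_i$ only through the $T$ sender types of agent $i$. The two possible laws of these types have KL divergence
$$T\eta\log\frac{1+\eta}{1-\eta}\le4T\eta^2=\frac14.$$
By Pinsker's inequality, every estimate of $\theta_i$ errs with probability at least $1/4$ on this event. On deployment, $o_i=1$ independently with probability $1/2$. The expected loss per step is therefore at least $\eta/16$. Some fixed $\theta$ attains the resulting bound on the discounted loss.

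**(c)** Let the agents be the nonzero vectors of $\mathbb F_2^m$. Agent $v$ draws the senders $(w,w+v)$, with $w$ uniform outside $\{0,v\}$. Then $L=2$, $\Gamma_{jl}=6/(n-1)$ for $j\ne l$, and $\delta=6/\sqrt{n-1}$.

States are fresh uniform signs, and the reward is $(1+s_va_wa_{w+v})/2$. Local policies earn $1/2$ per step. The expert plays $a_w=\chi(w)$ for the character $\chi$ that maximizes $\sum_vs_v\chi(v)$. Its gain per step is $\frac1{2n}\mathbb E\max_\chi\sum_vs_v\chi(v)$.

Talagrand's minoration [21] states that if $M$ vectors $y\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, then $\mathbb E\max_y\sum_v\sigma_vy_v\ge c\min\{a\sqrt{\log M},a^2\}$ for an absolute constant $c>0$. The characters satisfy this with $M=n+1$ and $a^2=2(n+1)$. The gain is therefore $\Omega\big(\sqrt{(\log n)/n}\big)$. ∎

## C Proofs for Section 3

We use Maurer's contraction inequality [14]. Suppose that $\psi_i(\theta)\in\mathbb R$ and $y_i(\theta)\in\mathbb R^m$ satisfy $|\psi_i(\theta)-\psi_i(\theta')|\le K\|y_i(\theta)-y_i(\theta')\|_2$ for all $i,\theta,\theta'$. Then
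$$\mathfrak R(\{\psi(\theta)\}_\theta)\le\sqrt2K\,\mathfrak R(\{y(\theta)\}_\theta).\tag{7}$$
For vector-valued $\psi_i$, we apply (7) to each coordinate and add the results.

### C.1 Proof of Theorem 3.1

**Step 1: Duality.** Fix the run. By the minimax theorem, the quantity inside the expectation equals
$$\max_{h(t)\in\mathcal H_t}\ \min_{p\in\mathcal K}\ \sum_{t<H}2^{-t}\langle h(t),p(t)-z(t)\rangle_n .\tag{8}$$
For fixed $h$, the minimization splits into single-agent dynamic programs. Set $V_{i,H}=0$ and
$$V_{i,t}(s)=\min_a\big\{2^{-t}h_i(t)(s,a)+\langle P_{i,t}(\cdot\mid s,a),V_{i,t+1}\rangle\big\}.$$
The minimal cost of agent $i$ is $\langle\nu_i,V_{i,0}\rangle$.

Let $\nu_{i,0}=\nu_i$ and $\nu_{i,t+1}=P_{i,t}(\cdot\mid z_i(t))$. Using the realized action in the minimum gives
$$V_{i,t}(s_i(t))-\langle\nu_{i,t+1},V_{i,t+1}\rangle\le2^{-t}h_i(t)(z_i(t)).$$
Summing over $t$ and rearranging,
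$$\langle\nu_i,V_{i,0}\rangle-\sum_{t<H}2^{-t}h_i(t)(z_i(t))\le\sum_{t<H}\big(\langle\nu_{i,t},V_{i,t}\rangle-V_{i,t}(s_i(t))\big).$$
Hence (8) is at most $\sum_{t<H}U_t$, where
$$U_t=\sup_\theta\frac1n\sum_i\big(\langle\nu_{i,t},V_{i,t}^\theta\rangle-V_{i,t}^\theta(s_i(t))\big).$$
Here $\theta$ ranges over the deterministic set $(\mathcal P\times\mathcal H)^{H-t}$ of all kernels and tests for times $t,\dots,H-1$, and $V^\theta$ is the corresponding value function. Taking this supremum removes the dependence on the future of the run.

**Step 2: Uniform deviations.** Given the past before $s(t)$ is drawn, the states $s_i(t)$ are independent with laws $\nu_{i,t}$. Symmetrization gives
$$\mathbb EU_t\le\frac2n\,\mathbb E\sup_\theta\sum_i\sigma_iV_{i,t}^\theta(s_i(t)).$$

Let $y_{i,\tau}(\theta)$ be the vector listing agent $i$'s kernel and test at time $\tau$. Since $|V^\theta_{i,\tau+1}|\le2^{-\tau}$, the recursion implies
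$$\|V^\theta_{i,\tau}-V^{\theta'}_{i,\tau}\|_\infty\le C2^{-\tau}\|y_{i,\tau}(\theta)-y_{i,\tau}(\theta')\|_2+\|V^\theta_{i,\tau+1}-V^{\theta'}_{i,\tau+1}\|_\infty .$$
Unrolling and applying Cauchy–Schwarz,
$$\|V^\theta_{i,t}-V^{\theta'}_{i,t}\|_\infty\le C2^{-t/2}\Big(\sum_{\tau\ge t}2^{-\tau}\|y_{i,\tau}(\theta)-y_{i,\tau}(\theta')\|_2^2\Big)^{1/2}.$$
Condition on $s(t)$ and apply (7) to the concatenated vectors $(2^{-\tau/2}y_{i,\tau})_{\tau\ge t}$. This yields
$$\mathbb EU_t\le C2^{-t/2}\sum_{\tau\ge t}2^{-\tau/2}\big(\mathfrak R(\mathcal P)+\mathfrak R(\mathcal H)\big)\le C2^{-t}\big(\mathfrak R(\mathcal P)+\mathfrak R(\mathcal H)\big).$$
Summing over $t$ completes the proof. ∎

### C.2 Proof of Lemma 3.2

**Independent links.** Since $\Gamma_{jl}\ge W_{jl}+W_{lj}$, the average Euclidean norms of the rows and of the columns of $W$ are both at most $\delta$.

Every $g\in\mathcal G$ has the form $g_j(x)=\sum_iW_{ij}v_i(x)$ with $|v_i(x)|\le1$. Hence
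$$\mathfrak R(\mathcal G)\le\frac1n\sum_{i,x}\mathbb E\Big|\sum_jW_{ij}\sigma_{jx}\Big|\le|\mathcal Z|\,\delta .$$
The same calculation with columns gives $\mathfrak R(\{Wy:y\in\mathcal Z^n\})\le|\mathcal Z|\delta$, where $(Wy)_i=\sum_jW_{ij}y_j$. The map $\phi_i(y)=(Wy)_i^{\otimes k}$ is $C$-Lipschitz in $(Wy)_i$. Thus (7) gives $\mathfrak R(\Phi)\le C\delta$.

**Dependent links.** Give agent $l$ the label $\lambda_l=(u_l,y_l^1,\dots,y_l^k)$, which lies in a set $Y$ of constant size. Consider either $\psi_j(\lambda)=g_j^{\alpha,u,y}(x)$ for fixed $(\alpha,x)$, or $\psi_j(\lambda)=\phi_j(y^1)(c)$ for fixed $c$. In both cases,
$$\psi_j(\lambda)=\sum_{e\in E_j}w_e\,\psi_{j,e}(\lambda).$$
Here $e=(i,N)$ runs over the interactions with $j$ in a fixed position, and $w_e=D_i(N)$. The term $\psi_{j,e}\in[0,1]$ depends only on the labels of the set $K_e$ of the $k$ other participants. Moreover,
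$$\sum_{e\in E_j}w_e\le L,\qquad\sum_{e\in E_j:\ l\in K_e}w_e\le\Gamma_{jl}.$$

We claim that $\mathfrak R(\{\psi(\lambda)\}_\lambda)\le C\delta^{1/(k+1)}$. This is immediate for $\delta>1$, so assume $\delta\le1$. Let $I$ contain each agent independently with probability $\kappa=\delta^{2/(k+1)}$, and define
$$\tilde\psi_j(\lambda)=\min\Big\{L,\ \kappa^{-k}\sum_{e\in E_j}w_e\,\psi_{j,e}(\lambda)\,\mathbf 1\{K_e\subset I\}\Big\}.$$
Before truncation, this has mean $\psi_j(\lambda)$. Terms with disjoint sets $K_e$ are independent, so its variance is at most
$$\kappa^{-k}\sum_{e,e'\in E_j:\ K_e\cap K_{e'}\ne\emptyset}w_ew_{e'}\le\kappa^{-k}\sum_l\Gamma_{jl}^2 .$$
Truncation can only reduce the error, because $\psi_j\le L$. For each fixed $\lambda$, therefore,
$$\frac1n\sum_j\mathbb E_I|\psi_j(\lambda)-\tilde\psi_j(\lambda)|\le\kappa^{-k/2}\delta.$$

Given $I$, the vector $\tilde\psi(\lambda)$ takes at most $|Y|^{|I|}$ values, each of Euclidean norm at most $L\sqrt n$. Moving $\mathbb E_I$ outside the supremum and using the sub-Gaussian maximal inequality,
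$$\mathfrak R(\{\psi\})\le\mathbb E_I\mathfrak R(\{\tilde\psi\})+\kappa^{-k/2}\delta\le L\sqrt{2\kappa\log|Y|}+\kappa^{-k/2}\delta\le C\delta^{1/(k+1)}.$$

Summing over $c$ bounds $\mathfrak R(\Phi)$. Summing over $x$ bounds the complexity of each of the $2k$ families $\{g^{\alpha,u,y}\}_{u,y}$ and $\{-g^{\alpha,u,y}\}_{u,y}$. Each family contains zero, so the complexity of their union is at most the sum of their complexities. Taking the convex hull does not change it. ∎

### C.3 Proof of Corollary 3.3

For $y\in\mathcal Z^n$ and $f:\mathcal Z\times\mathcal Z^k\to[0,1]$, put
$$P_i^y(\cdot\mid x)=\sum_c\phi_i(y)(c)P(\cdot\mid x,c),\qquad h_i^{f,y}(x)=\sum_c\phi_i(y)(c)f(x,c).$$
Let $\mathcal P=\{P^y\}_y$. Let $\mathcal H$ consist of all $(kg+h^{f,y})/(kL+1)$ with $g\in\mathcal G$, and let $\mathcal H_t$ be the subset with $y=z(t)$. The set $\mathcal H_t$ is compact and convex, and
$$(kL+1)\max_{h\in\mathcal H_t}\langle h,q-z(t)\rangle_n=k\,|q-z(t)|_\square+B_t(q).$$

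The links are drawn independently after the actions. The expert's run is therefore a process of the form in Section 3.1, with the kernels (2).

By (7), $\mathfrak R(\mathcal P)\le C\,\mathfrak R(\Phi)$. Also, $h_i^{f,y}$ is $C$-Lipschitz in the pair $(\phi_i(y),f)$, and the constant tuples $(f,\dots,f)$ have complexity at most $|\mathcal Z|^{k+1}/\sqrt n$. Hence
$$\mathfrak R(\mathcal H)\le C\big(\mathfrak R(\mathcal G)+\mathfrak R(\Phi)+n^{-1/2}\big).$$
Theorem 3.1, Lemma 3.2 and $n^{-1/2}\le\omega$ now give the result. ∎
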